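\documentclass{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Asynchronous Tournaments at a Round Table]{Scheduling an Odd Number of Teams at a Round Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{sports scheduling, round-robin tournament, fairness, odd--even transposition}

\begin{document}

\begin{abstract}
Suksompong proved that a round-robin tournament with $2k+1\geq 3$ teams, played one game at a time, has a schedule with guaranteed rest time $k-1$, games-played difference index $1$, and rest difference index $1$. All three values are optimal. We give a short, self-contained proof. The teams sit at a round table, neighbors play in turn, and opponents exchange chairs unless one of them is a fixed host. The three measures can be read off from the order in which the chairs are used, and all pairs meet because the seating order ends up reversed.
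\end{abstract}

\maketitle

\section{Introduction}

A round-robin tournament is \textit{asynchronous} if its games are played one after another, as happens when only one court is available. The organizers then have to choose the order of the games. They would like each team to have a long break between games, no team to get far ahead of another in games played, and opponents to arrive about equally rested. Suksompong \cite{Suksompong16} introduced a measure for each of these aims. His main theorem \cite[Theorem 4.1]{Suksompong16} says that when the number of teams is odd and at least three, one schedule is optimal for all three measures. His proof gives separate rules for three kinds of teams and computes the round in which each of six kinds of pairs meets. It then compares the teams that have had a bye with those that have not, and it uses a separate lemma for the third measure.

The part of the theorem about long breaks had appeared earlier in graph theory. Alspach \cite{Alspach08} showed that the edges of $K_{2k+1}$ can be ordered so that any $k$ consecutive edges form a matching; see also Brualdi et al.\ \cite{BrualdiKiMe12} and Mammoliti \cite{Mammoliti18}, whose accounts we follow. On this route one checks that Walecki's Hamilton cycles partition the edges, orders each cycle by taking alternate edges, and examines the runs of $k$ edges that overlap two successive cycles. The two fairness measures would then remain to be verified.

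In this paper, we prove Suksompong's theorem in full from a single seating rule. The idea is to follow chairs rather than teams. The chairs are used in a fixed cyclic order, and this settles all three measures regardless of who sits where. To see that every pair of teams meets, we compare the final seating with the initial one. We never need to know when two given teams play, and we use no outside result. Table \ref{table:summary} compares the three arguments.

Our contribution is the proof, not the schedule: the rule produces Suksompong's schedule up to renaming, and a small variant produces the Walecki ordering (see Section \ref{sec:discussion}). Two ingredients are also known. Going around an odd cycle by alternate edges, which we apply to the chairs, appears in \cite[Section 3]{BrualdiKiMe12}. Our pattern of exchanges is that of odd--even transposition sort \cite[Section 5.3.4]{Knuth98}, known to bell ringers as plain hunt. The fact that it reverses a row, and therefore exchanges every pair, is used for instance in the swap networks of Kivlichan et al.\ \cite{KivlichanMcWi18}. We prove this fact where we need it.

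\begin{table}
\centering
\small
\begin{tabular}{|p{22mm}|p{30mm}|p{28mm}|p{28mm}|}
\hline
 & Suksompong \cite{Suksompong16} & Walecki ordering \cite{Alspach08,Mammoliti18} & Round table \\ \hline
Each pair meets once & Meeting rounds for six kinds of pairs & Decomposition into Hamilton cycles & The seating is reversed \\ \hline
Games-played difference index & Order of the teams with and without a past bye & Not considered & Each team is called once per lap \\ \hline
Guaranteed rest time & Slot rules for three kinds of teams & Checks within and between cycles & Each chair recurs every $n$ calls \\ \hline
Rest difference index & Separate lemma & Not considered & Same observation \\ \hline
\end{tabular}
\vspace{3mm}
\caption{What each argument uses, for an odd number $n\geq 3$ of teams.}
\label{table:summary}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

A \textit{schedule} for $n$ teams is a list of games, numbered $1,\dots,\binom n2$, in which each pair of teams occurs exactly once. If a team plays in game $t$ and its previous game was game $s$, its \textit{rest} before game $t$ is $t-s-1$. For a team's first game we take $s=0$. The following measures are those of \cite{Suksompong16}.

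\begin{definition}
The \textit{guaranteed rest time} is the smallest rest that any team has between two successive games of its own.
\end{definition}

\begin{definition}
The \textit{games-played difference index} is the largest difference, over all $t$ and all pairs of teams, between the numbers of games that the two teams play among the first $t$ games.
\end{definition}

\begin{definition}
The \textit{rest difference index} is the largest difference, over all games, between the rests of the two opponents before that game.
\end{definition}

Let $n=2k+1\geq 3$. As noted in \cite{Suksompong16}, the guaranteed rest time is at most $k-1$, because the first $k+1$ games have $2k+2$ places and so contain some team twice. Both indices are at least $1$: for the first, look at the moment after game $1$, and for the second, look at the earliest game in which some team plays for the second time. These bounds show that the theorem below is optimal. They are not needed to prove it.

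\section{Odd number of teams}
\label{sec:oddnum}

Let $n=2k+1\geq 3$. Place chairs $1,\dots,n$ in order around a table and seat one team in each. The team in chair $n$ is the \textit{host}, and the teams in chairs $1,\dots,2k$ are the \textit{guests}. A referee walks $2k$ \textit{laps} around the table, calling the chairs $1,\dots,n$ in each lap. A team is \textit{called} when its current chair is. Number the calls $1,\dots,2kn$ and apply the following rule.

\begin{quote}
\textit{Game $t$ is played by the teams called in calls $2t-1$ and $2t$. Immediately afterwards they exchange chairs, unless one of them is the host.}
\end{quote}

This produces $kn=\binom n2$ games. Figure \ref{fig:example7} shows the case $n=7$.

\begin{figure}
\centering
\begin{tabular}{l|ccccccc|l}
Chair & 1 & 2 & 3 & 4 & 5 & 6 & 7 & Games completed in the lap \\ \hline
Lap 1 & A & B & C & D & E & F & H & AB, CD, EF \\
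Lap 2 & B & A & D & C & F & E & H & HB, AD, CF, EH \\
Lap 3 & B & D & A & F & C & E & H & BD, AF, CE \\
Lap 4 & D & B & F & A & E & C & H & HD, BF, AE, CH \\
Lap 5 & D & F & B & E & A & C & H & DF, BE, AC \\
Lap 6 & F & D & E & B & C & A & H & HF, DE, BC, AH \\ \hline
End   & F & E & D & C & B & A & H &
\end{tabular}
\caption{The seating at the start of each lap for $n=7$, with host H. The games are obtained by reading the six laps as one text, two letters at a time.}
\label{fig:example7}
\end{figure}

\begin{theorem}[Suksompong]
\label{thm:main}
For every $n=2k+1\geq 3$, some schedule for $n$ teams has guaranteed rest time $k-1$, games-played difference index $1$, and rest difference index $1$.
\end{theorem}

\begin{proof}
We show that the games produced by the rule form such a schedule.

\begin{itemize}
\item \textit{Games-played difference index}: A game whose calls lie in different laps involves the host and causes no exchange. So every exchange is between two chairs already called in the current lap, and hence \textit{each team is called exactly once per lap}. The numbers of games played by two teams therefore never differ by more than $1$. A difference of $1$ occurs after game $1$.

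\item \textit{Guaranteed rest time and rest difference index}: After a game, a team sits in one of the two chairs of that game, and it stays there until that chair is called again. Successive calls of a chair are $2k+1$ calls apart, hence $k$ or $k+1$ games apart. Thus every rest between two games of a team is $k-1$ or $k$.

As for first appearances, each of games $1,\dots,k$ is between two new guests, whose rests are equal. In game $k+1$ the host, with rest $k$, meets a guest from game $1$, with rest $k-1$. So the guaranteed rest time is exactly $k-1$ and the rest difference index is exactly $1$.

\item \textit{Each pair meets once}: View chairs $1,\dots,2k$ as a row, with the host next to both ends. The guest in chair $p$ in lap $j$ receives call $(j-1)n+p$. As $n$ is odd, it plays its right-hand neighbor if $j+p$ is even and its left-hand neighbor otherwise. An exchange alters $p$ by one, so $j+p$ has the same parity in the next lap. A game against the host leaves $p$ fixed, so the parity flips. Hence each guest moves one chair per lap in a constant direction until it reaches an end of the row, spends one lap playing the host, and turns back.

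Over the $2k$ laps, the guest starting in chair $p$ therefore either takes $2k-p$ steps right, plays the host, and takes $p-1$ steps left, or does these three things in the opposite order. Either way it meets the host and finishes in chair $2k+1-p$. So \textit{the row of guests ends up reversed}. All exchanges are between neighbors in the row, so two guests can change their relative order only by playing each other. Thus every pair of teams meets. Since there are only $\binom n2$ games, every pair meets exactly once. \qedhere
\end{itemize}
\end{proof}

\section{Discussion}
\label{sec:discussion}

We close by relating the round table to the two earlier constructions. The proof above does not depend on these remarks.

In \cite{Suksompong16}, the games are grouped into rounds of $k$ slots, and from one round to the next a team either keeps its slot or advances by one, with a bye after slot $k$. These options put its next game $k$ or $k+1$ games later, respectively. At the round table, the first occurs when a guest will next play its left-hand neighbor, and the second when it will next play its right-hand neighbor. Give the names $2i$ and $2i-1$ to the guests starting in chairs $2i-1$ and $2i$, respectively, and the name $2k+1$ to the host. Then team $2i-1$ keeps its slot for its first $2i$ games and advances thereafter. Team $2i$ advances through its first $2k+2-2i$ games and then keeps its slot. The host begins in game $k+1$ and alternately keeps its slot and advances. These are the three rules of \cite{Suksompong16}. The point at which a guest's behavior changes is its game against the host.

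To obtain the Walecki ordering, label the guests by $\mathbb Z_{2k}$, seat them in the order $0,-1,1,\dots,-(k-1),k-1,k$, and start the calls at the host's chair. The first $n$ games are then the edges of the Hamilton cycle
\[
\text{host},\ 0,\ 1,\ -1,\ \dots,\ k-1,\ -(k-1),\ k,\ \text{host},
\]
taken alternately. After these games, the label in each guest's chair has increased by $1$. The later blocks of $n$ games are therefore the rotations of this cycle, ordered as in \cite[Section 6]{Mammoliti18}. So the two earlier constructions differ only in where the referee starts.

The argument needs $n$ to be odd, since otherwise the same chairs would be paired in every lap. It does not address the question, raised in \cite{Suksompong16}, of whether rest difference index $1$ can be attained for every even $n\geq 4$.

\end{document}
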